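# Exclusive Group Norm for Rank-One Decompositions: The Exponent in the Balan–Jiang Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem is considered of writing a positive semidefinite $n\times n$ matrix as $\sum_j x_jx_j^{T}$ with $\sum_j\|x_j\|_1^2$ as small as possible. The worst-case ratio $C_n$ between this cost and the entrywise $\ell_1$ norm of the matrix was known to lie between $c\sqrt n$ and $n$. The cost is a squared exclusive group norm, and the atoms of that norm reduce lower bounds to the construction of locally positive semidefinite certificates. Such a certificate is built from walks on a sparse random graph and verified with an active set procedure. Together with a new upper bound, this gives
$$n\,e^{-C\sqrt{\log n}}\le C_n\le Cn/\log^2 n,$$
so that the growth exponent is $1$. For matrices of condition number at most $3$, the lower bound is sharp up to the value of $C$. Finally, the exact range of summability exponents is obtained for the corresponding infinite-dimensional problem of Feichtinger, Heil and Larson.

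## 1 Introduction

Every positive semidefinite (PSD) matrix is a sum of PSD matrices of rank one. It is natural to ask whether a well-localized matrix always has such a decomposition with well-localized vectors. In 2004 Feichtinger raised this question for the eigenfunctions of positive operators with kernel in the modulation space $M^1$. Heil and Larson [13] put it in matrix form and allowed arbitrary decompositions: if an infinite PSD matrix has absolutely summable entries, can it be written as $\sum_j x_jx_j^*$ with $\sum_j\|x_j\|_1^2<\infty$?

Balan, Okoudjou and Poria [2] showed that the spectral decomposition need not have this property. Balan and Jiang [1] related the general question to a finite-dimensional constant $C_n$, the largest ratio between the cost of the best decomposition and the entrywise $\ell_1$ norm. Bandeira, Mixon and Steinerberger [3] proved that $C_n\ge c\sqrt n$, which implies a negative answer. The spectral theorem gives $C_n\le n$. To our knowledge neither order of growth has been improved. It has therefore remained open whether optimal decompositions always gain a power of $n$ over the spectral bound.

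The same cost appears in variable selection as the exclusive Lasso [17], which takes $\ell_1$ norms within groups and an $\ell_2$ norm across them. Gregoratti, Mestre and Buelga [10] treat this penalty as an atomic norm whose atoms have one active entry per group. They also grow the support of a solution by a forward-only active set algorithm.

Our aim is to determine the growth exponent of $C_n$, and one step uses these atoms. When the groups are the columns of a factor, every atom has a diagonal Gram matrix. This turns any matrix that is positive on sparse vectors into a lower bound on the cost. An active set, which like theirs only grows, then lets us prove such positivity for vectors with as many as $n^{1-o(1)}$ nonzero entries.

Section 2 formulates the problem and reviews related constructions. Section 3 derives the certificate inequality and the upper bounds. Section 4 defines the matrix and its certificate, which Section 5 analyzes. The main theorem and its consequences are in Section 6, and Section 7 concludes. The longer proofs are in the appendices.

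## 2 Exclusive norm formulation

Matrices are real unless otherwise stated. We write $\|A\|_1=\sum_{i,j}|A_{ij}|$ and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The operator and Frobenius norms are $\|A\|$ and $\|A\|_F$. Absolute values and inequalities between vectors or matrices are entrywise. The letters $c,C$ denote positive universal constants.

For a matrix $X$ with $n$ rows and any number of columns $x_j$, the exclusive group norm with columns as groups is
$$\Omega(X)=\Big(\sum_j\|x_j\|_1^2\Big)^{1/2}.$$
The quantities of interest are
$$\gamma_+(A)=\inf\{\Omega^2(X):XX^T=A\},\qquad C_n=\sup_{A}\frac{\gamma_+(A)}{\|A\|_1},$$
where $A$ ranges over nonzero $n\times n$ PSD matrices. The Cauchy–Schwarz and triangle inequalities give, respectively,
$$\Omega(X)\le\sqrt n\,\|X\|_F,\qquad \Omega(X)\le\sum_{i}\|\mathrm{row}_i(X)\|_2. \tag{1}$$
In particular, $\gamma_+(A)\le n\operatorname{tr}A\le n\|A\|_1$.

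### 2.1 Other approaches to local positivity

A symmetric matrix $T$ is *$k$-locally PSD* if $x^TTx\ge0$ whenever $x$ has at most $k$ nonzero entries. These matrices form the dual cone of the matrices of factor width at most $k$ [6]. Their distance from the PSD cone is studied in [5].

The example in [3] is a shifted dense random matrix. After normalization to unit diagonal, its entrywise norm has order $n^{3/2}$, so by (1) it cannot give a ratio of order larger than $\sqrt n$. A larger ratio requires a nearly sparse matrix whose factors are nevertheless dense.

Locally positive kernels on sparse random graphs are familiar from lower bounds for the Sherali–Adams hierarchy [7]. From there we borrow the use of kernels that decay along paths, and the fact that small subgraphs have few edges. Those results concern sets of size $n^\delta$ for a small $\delta>0$. At size $n^{1-o(1)}$ we must also control the many paths that leave a set and return to it. We do this by separating large entries from a flat remainder that random signs cancel, a device also used in dimension reduction [14].

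## 3 Norm properties

### 3.1 Atoms and certificates

The first lemma is the atomic representation of [10], stated probabilistically.

**Lemma 1.** *Every $X$ is the mean of a random matrix $Z$ that has at most one nonzero entry per column and satisfies $\|Z\|_F=\Omega(X)$. In particular, $ZZ^T$ is diagonal with trace $\Omega^2(X)$.*

*Proof.* In each nonzero column $x_j$, select row $i$ with probability $|X_{ij}|/\|x_j\|_1$ and put $Z_{ij}=\operatorname{sign}(X_{ij})\|x_j\|_1$. Set all other entries to zero. ∎

Adding independent atoms, as in Maurey's empirical method [16], gives the inequality behind our lower bound.

**Lemma 2.** *Let $k\ge2$, and let $T$ be $k$-locally PSD with all diagonal entries equal to $2$. Then, for every $X$,*
$$\langle T,XX^T\rangle\ge-\frac{2}{k-1}\,\Omega^2(X).$$

*Proof.* Let $Y$ be the sum of $k$ independent copies of $Z$. Each column of $Y$ has at most $k$ nonzero entries. Hence
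$$0\le\mathbb E\langle T,YY^T\rangle=2k\,\Omega^2(X)+k(k-1)\langle T,XX^T\rangle.\qquad∎$$

By passing to the limit, Lemma 2 also holds for countably many columns. A complex decomposition of a real matrix yields a real one of at most twice the cost, on taking real and imaginary parts. Our lower bounds therefore apply in both settings, up to a factor $2$.

### 3.2 Upper bounds

Since $\Omega$ is a norm, a square root can be split into a polynomial part and a small remainder. Polynomial approximation is used similarly in decay estimates for matrix functions [8].

**Theorem 3.** *Let $A$ be an $n\times n$ PSD matrix, with $n$ sufficiently large.*

*(i) One has $\gamma_+(A)\le Cn\|A\|_1/\log^2n$.*

*(ii) If $A$ has condition number at most $3$, then $\gamma_+(A)\le n\,e^{-c\sqrt{\log n}}\|A\|_1$.*

*Proof.* (i) Discard zero rows and columns. Put $v_i=(\sum_j|A_{ij}|)^{1/2}$, $D=\operatorname{diag}(v)$ and $N=D^{-1}AD^{-1}$. Then $\|v\|_2^2=\|A\|_1$ and $|N|v=v$. Since $v$ is positive, $|N|$ has norm $1$, so the spectrum of $N$ lies in $[0,1]$. For every integer $t\ge0$ and every matrix $E$,
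$$\Omega(DN^t)=\big\||N^t|v\big\|_2\le\|v\|_2,\qquad \Omega(DE)\le\sqrt n\,\|E\|\,\|v\|_2. \tag{2}$$

Let $\theta_j(u)$ be the $j$th Chebyshev polynomial evaluated at $2u-1$. The Chebyshev series of the absolute value gives
$$\sqrt u=\frac2\pi+\frac4\pi\sum_{j\ge1}\frac{(-1)^{j-1}}{4j^2-1}\,\theta_j(u),\qquad 0\le u\le1.$$
Truncation at degree $R$ has uniform error at most $2/(\pi(2R+1))\le1/(R+1)$. By the recurrence $\theta_{j+1}=(4u-2)\theta_j-\theta_{j-1}$, the absolute values of the coefficients of $\theta_j$ sum to at most $7^j$. Those of the truncated series therefore sum to at most $2\cdot7^R$. By (2), the factor $DN^{1/2}$ of $A$ satisfies
$$\Omega(DN^{1/2})\le\Big(2\cdot7^R+\frac{\sqrt n}{R+1}\Big)\|A\|_1^{1/2}.$$
Take $R=\lfloor\frac14\log_7n\rfloor$.

(ii) Scale $A$ so that its spectrum lies in $[1/2,3/2]$, and put $\ell=\sqrt{\log n}$. If $\|A\|_1>ne^\ell$, the claim follows from $\gamma_+(A)\le n\operatorname{tr}A$.

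Otherwise, at most $ne^{-\ell}$ rows have $\ell_1$ norm above $e^{2\ell}$. Place these rows last, and let $A_0$ be the principal submatrix on the other indices. Block Cholesky factorization gives a factor of $A$ whose first block row is $(A_0^{1/2},\,0)$. By (1), the last rows contribute at most $2ne^{-\ell}$ to its $\Omega$-norm.

Write $A_0=I-B$. Then $\|B\|\le1/2$, and the columns of $B$ have $\ell_1$ norm at most $e^{3\ell}$. Thus
$$\Omega(B^t)\le\min\{\sqrt n\,e^{3\ell t},\ n2^{-t}\}.$$
The binomial series of $(I-B)^{1/2}$ has coefficients of modulus at most $1$. Splitting it at $R=\lfloor\ell/10\rfloor$ gives $\Omega(A_0^{1/2})\le2n^{0.8}+n2^{-R}$. The claim follows because $\|A\|_1\ge n/2$. ∎

## 4 A sparse matrix and its certificate

From now on $n$ is sufficiently large. Fix the integer $q=\lceil2^{17}c_0^2\rceil$, where $c_0\ge1$ is the universal constant in fact (F3) of Appendix A. Set
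$$L=\lceil\sqrt{\log n}\,\rceil,\qquad \Lambda=q^{2L+3},\qquad d=\Lambda^4,\qquad \rho=\frac1{4\sqrt d},$$
$$K=\lfloor n/\Lambda^{21}\rfloor,\qquad k=\lfloor n/\Lambda^{30}\rfloor.$$
Note that $e^{2L}\le\Lambda\le e^{C\sqrt{\log n}}$ and $d^{L/2}\ge n$.

By (F2), there is a $q$-regular graph $H$ of girth at least $L+2$ on $h\le q^{L+2}$ vertices. Partition $[n]$ into cells $V_a$, indexed by the vertices of $H$, whose sizes differ by at most one.

Form a random graph $G$ on $[n]$ as follows. For each edge $ab$ of $H$, join each pair in $V_a\times V_b$ independently with probability $dh/n$. Give each edge of $G$ an independent weight, uniform on $\{\pm\rho\}$. Let $W$ be the resulting symmetric matrix.

We will use three properties.

- **(A1)** If $a$ and $b$ are adjacent in $H$, every vertex of $V_a$ has between $d/2$ and $2d$ neighbors in $V_b$.
- **(A2)** Every set of $s\le K$ vertices spans at most $4s/3$ edges of $G$.
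- **(A3)** $\|W\|\le q/256$.

The first two depend only on $G$, and the third also involves the signs. The next lemma is proved in Appendix A.

**Lemma 4.** *Properties (A1) and (A2) hold with probability tending to one. Given any such $G$, property (A3) holds with probability at least $3/4$.*

A *walk* of length $r\ge0$ will always mean a non-backtracking walk in $H$. This is a sequence $w=(a_0,\dots,a_r)$ in which consecutive vertices are adjacent and $a_{t+1}\ne a_{t-1}$. Let $\mathcal W$ be the set of walks of length at most $L$, so that $|\mathcal W|\le hq^{L+1}\le\Lambda$.

Let $P_a$ be the coordinate projection onto $V_a$. For a matrix $B$, write
$$B[w]=P_{a_r}BP_{a_{r-1}}\cdots P_{a_1}BP_{a_0},$$
with $B[w]=P_{a_0}$ when $r=0$. Our matrix and its certificate are
$$A=I-\frac{128}{q}\,W,\qquad T=I+\sum_{w\in\mathcal W}W[w]. \tag{3}$$
Reversing walks shows that $T$ is symmetric.

**Lemma 5.** *Under (A1) and (A3), the matrix $A$ has unit diagonal, spectrum in $[1/2,3/2]$, and at most $1+2qd$ nonzero entries per row. The diagonal entries of $T$ equal $2$, and $\langle T,A\rangle\le-2n$.*

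*Proof.* The claims about $A$ are immediate. Walks of lengths $0$ and $1$ contribute $I$ and $W$ to $T$. By the girth condition, a walk of length between $2$ and $L$ has distinct, nonadjacent endpoints. Its contribution therefore vanishes on the diagonal and on the support of $W$. Finally, (A1) gives $\|W\|_F^2\ge nq(d/2)\rho^2=nq/32$, so
$$\langle T,A\rangle=2n-\frac{128}{q}\|W\|_F^2\le-2n.\qquad∎$$

## 5 Localization by an active set

It remains to show that $T$ is $k$-locally PSD. For $\mathcal J\subseteq[n]$, let $P_{\mathcal J}$ be the coordinate projection, put $W_{\mathcal J}=P_{\mathcal J}WP_{\mathcal J}$, and define
$$Q_{\mathcal J}(x)=\sum_{w\in\mathcal W}x^TW_{\mathcal J}[w]\,x.$$
This form keeps only the paths of $G$ that stay in $\mathcal J$. For a unit vector, $x^TTx=1+Q_{[n]}(x)$.

We first treat the restricted form. Both propositions of this section are proved in Appendix B.

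**Proposition 6 (Restricted positivity).** *Assume (A1) and (A2), and let $|\mathcal J|\le K$. For every choice of signs and every unit vector $x$ supported in $\mathcal J$,*
$$Q_{\mathcal J}(x)\ge-\tfrac14.$$

The reason is that (A2) allows us to write $W_{\mathcal J}=M+M^T$ with at most two active entries in each column of $M$. The terms that apply $M$ several times and then $M^T$ several times add up to a nonnegative quantity. The other terms are small.

We cannot simply take $\mathcal J$ to be the support of $x$, because many entries of $x$ may interact through a common neighbor outside it. Algorithm 1 therefore enlarges the support, never removing an index, until every inactive vertex receives little weight.

> **Algorithm 1** Active set of a sparse vector
>
> 1. **Input:** the graph $G$ and a unit vector $x$ with at most $k$ nonzero entries.
> 2. **Initialize:** $\mathcal J\leftarrow\operatorname{supp}x$ and $\tau\leftarrow1/(\Lambda^3\sqrt k)$.
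> 3. Compute $\psi_{\mathcal J}=\sum_{t=0}^{L-1}|W_{\mathcal J}|^t\,|x|$.
> 4. If some $i\notin\mathcal J$ has $(|W|\psi_{\mathcal J})_i>\tau$, add the smallest such $i$ to $\mathcal J$ and return to step 3.
> 5. **Output:** $\mathcal J$.

The algorithm sees only $|W|$. Given $G$, its output is therefore independent of the signs, which remain available to cancel the paths that leave $\mathcal J$.

**Proposition 7 (Accuracy of the active set).** *Fix $G$ satisfying (A1) and (A2), and fix an input $x$. Algorithm 1 returns a set with $|\mathcal J|\le K$. Moreover, over the random signs,*
$$\Pr\Big(\text{(A3) holds and }|Q_{[n]}(x)-Q_{\mathcal J}(x)|>\tfrac14\Big)\le2L\Lambda\,n^{-4k}.$$

## 6 Growth exponent

The failure probability in Proposition 7 is small enough to handle all sparse vectors at once. This leads to the main result.

**Theorem 8.** *For all sufficiently large $n$, there is a symmetric $n\times n$ matrix $A$ with unit diagonal, spectrum in $[1/2,3/2]$, and at most $e^{C\sqrt{\log n}}$ nonzero entries per row, such that every decomposition $A=\sum_jx_jx_j^T$ satisfies*
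$$\sum_j\|x_j\|_1^2\ge n^2e^{-C\sqrt{\log n}}.$$
*Consequently, after adjusting $C$,*
$$n\,e^{-C\sqrt{\log n}}\le C_n\le\frac{Cn}{\log^2n},\qquad\text{and}\qquad\lim_{n\to\infty}\frac{\log C_n}{\log n}=1.$$

*Proof.* The argument is given in Appendix C. ∎

These matrices have condition number at most $3$. Within that class, Theorems 3(ii) and 8 show that the worst-case ratio is $n\exp(-\Theta(\sqrt{\log n}))$.

They also have factor width greater than $k=n^{1-o(1)}$, since they pair negatively with a $k$-locally PSD matrix. Thus a well-conditioned matrix with $n^{o(1)}$ nonzero entries per row can require a column with $n^{1-o(1)}$ nonzero entries in every factor.

We now return to infinite matrices, where decompositions are understood to converge entrywise. One might try to restore a positive answer to the Heil–Larson question by strengthening the hypothesis or weakening the conclusion. Theorem 8 determines when this is possible on the $\ell_p$ scale.

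**Corollary 9.** *Let $0<\alpha\le1$ and $1\le p\le2$. The following are equivalent.*

*(a) Every infinite PSD matrix with $\sum_{i,j}|A_{ij}|^\alpha<\infty$ has a decomposition $A=\sum_jx_jx_j^*$ with $\sum_j\|x_j\|_p^2<\infty$.*

*(b) $p\ge2\alpha$.*

*For each $\alpha$, a single matrix violates (a) for all $1\le p<2\alpha$.*

*Proof.* Suppose $p\ge2\alpha$. The matrix $A$ is of trace class, and Minkowski's inequality applied to its spectral decomposition gives
$$\Big(\sum_j\|x_j\|_p^2\Big)^{p/2}\le\sum_iA_{ii}^{p/2}<\infty.$$

Conversely, take the matrix of Theorem 8 in dimension $n=2^s$, for each large $s$. It has $n^{1+o(1)}$ nonzero entries, all of modulus at most $1$, and unit diagonal. Rescale it so that the $\alpha$th powers of the moduli of its entries sum to $s^{-2}$. The scaling factor is $n^{-1/\alpha-o(1)}$. Let $A$ be the direct sum of these blocks.

Restrict any decomposition of $A$ to the block of size $n$. Since $\|x\|_1\le n^{1-1/p}\|x\|_p$ on that block, Theorem 8 gives
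$$\sum_j\|x_j\|_p^2\ge n^{2/p-2}\cdot n^{-1/\alpha-o(1)}\cdot n^{2-o(1)}=n^{2/p-1/\alpha-o(1)}.$$
This tends to infinity when $p<2\alpha$. ∎

For $p=1$, the required summability of the entries is thus exactly $\ell_{1/2}$. For $\alpha=1$, no exponent $p<2$ is attainable. The same argument with the bound $C_n\ge c\sqrt n$ excludes only $p<4/3$.

The case $\alpha=1$ transfers to Feichtinger's setting. A suitable Wilson basis $(\phi_i)$ is orthonormal in $L^2(\mathbb R)$ and identifies $M^p(\mathbb R)$ with $\ell_p$ for $1\le p\le2$ [11, Chapter 12]. The series $\sum A_{ij}\,\phi_i\otimes\overline{\phi_j}$ converges absolutely in $M^1(\mathbb R^2)$. It is the kernel of a positive operator that has no expansion $\sum_jf_j\otimes\overline{f_j}$ with $\sum_j\|f_j\|_{M^p}^2<\infty$ for any $1\le p<2$.

## 7 Conclusions

The Balan–Jiang constant grows as $n^{1-o(1)}$, although it is $o(n)$. The lower bound combines the atoms of the exclusive group norm with a certificate that is verified on an active set. It is sharp, up to the constant in the exponential, for matrices of condition number at most $3$, and it fixes the admissible exponents in the infinite-dimensional problem.

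Two points are left open. For unrestricted condition number we have not located $C_n$ between $ne^{-C\sqrt{\log n}}$ and $Cn/\log^2n$. We also have no explicit version of the random construction.

## Appendix A. General results

### A.1 Known facts

**(F1) Schur test.** The square of $\|B\|$ is at most the largest absolute column sum times the largest absolute row sum. Also, $|B|\le B'$ implies $\|B\|\le\|B'\|$.

**(F2) Erdős–Sachs [9].** For $q\ge4$ and $g\ge3$, there is a $q$-regular graph of girth at least $g$ on at most $q^g$ vertices.

**(F3) Bandeira–van Handel [4].** There is a universal $c_0\ge1$ with the following property. If a graph on $n$ vertices has maximum degree at most $\Delta$, where $\Delta\ge\log n$, then its adjacency matrix with independent uniform edge signs has expected operator norm at most $c_0\sqrt\Delta$.

**(F4) Hoeffding [15].** For independent uniform signs $\epsilon_i$,
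$$\Pr\Big(\Big|\sum_i\epsilon_iy_i\Big|>u\|y\|_2\Big)\le2e^{-u^2/2}.$$

### A.2 Proof of Lemma 4

Each count in (A1) is binomial with mean $(1+o(1))d$. By Chernoff's bound, (A1) fails with probability at most $2nqe^{-d/10}=o(1)$.

For (A2), let $s\le K$ and $j=\lceil4s/3\rceil$. Since $dh\le\Lambda^5$, we have $2sdh/n\le1$. The probability that some $s$-set spans at least $j$ edges is at most
$$\Big(\frac{en}{s}\Big)^s\Big(\frac{es^2}{2j}\cdot\frac{dh}{n}\Big)^j
\le\Big(\frac{en}{s}\Big)^s\Big(\frac{2sdh}{n}\Big)^{4s/3}
=\Big(e(2dh)^{4/3}(s/n)^{1/3}\Big)^s.$$
As $s/n\le\Lambda^{-21}$, this is at most $(7\Lambda^{-1/3})^s$. The sum over $s\ge1$ tends to zero.

Given (A1), fact (F3) with $\Delta=2qd$ and Markov's inequality show that, with probability at least $3/4$,
$$\|W\|\le4c_0\rho\sqrt{2qd}=c_0\sqrt{2q}\le q/256.\qquad∎$$

### A.3 Splitting on a small set

The next lemma bounds norms through an orientation of small out-degree, as in [12].

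**Lemma 10.** *Assume (A1) and (A2), and let $|\mathcal J|\le K$. Then $W_{\mathcal J}=M+M^T$, where $|M|$ is nilpotent and each column of $M$ has at most two nonzero entries, both of modulus $\rho$. Moreover,*
$$\|MP_a\|\le\tfrac12,\qquad\big\||W_{\mathcal J}|\big\|\le\sqrt q, \tag{4}$$
$$\|P_{a'}MP_bM^TP_a\|\le\sqrt{q/(8d)}\qquad\text{whenever }a\ne a'. \tag{5}$$

*Proof.* By (A2), every nonempty subset of $\mathcal J$ induces a graph of average degree at most $8/3$, and so contains a vertex of degree at most $2$. Removing such vertices one at a time orders $\mathcal J$ so that each vertex has at most two later neighbors. Put $M_{ij}=W_{ij}$ if $i,j\in\mathcal J$ and $i$ is later than $j$, and $M_{ij}=0$ otherwise.

The absolute column sums of $M$ are at most $2\rho$. By (A1), the absolute row sums of $MP_a$ are at most $2d\rho$, and those of $M$ are at most $2qd\rho$. Fact (F1) gives (4).

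For (5), form a multigraph on $\mathcal J$ as follows. For each vertex $j$ with two later neighbors, add an edge joining those neighbors. Let $\Gamma$ be its adjacency matrix, whose row sums are at most $2qd$.

Suppose that $s$ vertices span $m$ edges of this multigraph. Adjoin the $m$ vertices $j$ that produced those edges. The resulting subset of $\mathcal J$ has at most $s+m$ vertices. It spans at least $2m$ distinct edges of $G$, because each edge has only one earlier endpoint. By (A2), $2m\le\frac43(s+m)$, so $m\le2s$.

The same removal procedure now gives $\Gamma=\Gamma_0+\Gamma_0^T$, with $\Gamma_0\ge0$ and column sums of $\Gamma_0$ at most $4$. Hence $\|\Gamma\|\le2\sqrt{8qd}$ by (F1).

When $a\ne a'$, the matrix in (5) has zero diagonal, so its absolute value is at most $\rho^2\Gamma$. Its norm is therefore at most $2\rho^2\sqrt{8qd}=\sqrt{q/(8d)}$. ∎

## Appendix B. Localization: proofs

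### B.1 Proof of Proposition 6

Take $M$ from Lemma 10. For a walk $w=(a_0,\dots,a_r)$, expand $W_{\mathcal J}[w]$ into $2^r$ products. Step $t$ of a product is either *ascending*, with factor $P_{a_t}MP_{a_{t-1}}$, or *descending*, with factor $P_{a_t}M^TP_{a_{t-1}}$. By (4), both factors have norm at most $1/2$.

**Products containing a descent followed by an ascent.** Since $w$ does not backtrack, (5) applies to these two consecutive steps. Such a product has norm at most $2^{2-r}\sqrt{q/(8d)}$. Summed over all products and all $w\in\mathcal W$, their contribution to $Q_{\mathcal J}(x)$ has modulus at most
$$4\Lambda\sqrt{q/(8d)}=\sqrt{2q}/\Lambda\le\tfrac18. \tag{6}$$

**The other products.** These ascend for $t$ steps and then descend for $r-t$ steps. For every $r\ge0$, including $r>L$, define
$$U_r=\sum_{(a_0,\dots,a_r)}\ \sum_{t=0}^r\big\langle M[a_r,\dots,a_t]\,x,\ M[a_0,\dots,a_t]\,x\big\rangle,$$
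where the outer sum is over walks of length $r$. The remaining contribution to $Q_{\mathcal J}(x)$ is $\sum_{r\le L}U_r$.

The column sums of $|M|$ are at most $2\rho$, and $\|x\|_1^2\le n$. Therefore
$$|U_r|\le\sum_{t=0}^r\big\langle|M|^{r-t}|x|,\ |M|^t|x|\big\rangle\le(r+1)(2\rho)^rn\le n\,d^{-r/2}.$$
Since $d^{L/2}\ge n$,
$$\sum_{r>L}|U_r|\le2/\sqrt d\le\tfrac18. \tag{7}$$
By (6) and (7), it suffices to prove that $\sum_{r\ge0}U_r\ge0$.

**Positivity of the full sum.** For each directed edge $(a,b)$ of $H$, let $z_{ab}$ be the sum of $M[w]x$ over all walks, of any positive length, whose last step is $(a,b)$. Only finitely many terms are nonzero, because $|M|$ is nilpotent. Put
$$f_b=P_bx+\sum_{a\sim b}z_{ab},\qquad F^2=\sum_b\|f_b\|_2^2,\qquad \zeta^2=\sum_{(a,b)}\|z_{ab}\|_2^2.$$

A walk with a marked position corresponds to an ordered pair of walks ending at the marked vertex. The only restriction on the pair is that, if both have positive length, their last steps differ. Hence
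$$\sum_{r\ge0}U_r=F^2-\zeta^2.$$

The non-backtracking condition also gives
$$z_{ab}=P_bMP_a\,(f_a-z_{ba}).$$
By (4), we have $\sum_b\|P_bMP_af_a\|_2^2\le\frac14\|f_a\|_2^2$ and $\|P_bMP_az_{ba}\|_2\le\frac12\|z_{ba}\|_2$. The triangle inequality in the direct sum over directed edges yields $\zeta\le\frac12F+\frac12\zeta$. Thus $\zeta\le F$, as required. ∎

### B.2 Proof of Proposition 7

**Size of the active set.** The vector $\psi_{\mathcal J}$ is supported in $\mathcal J$ and increases entrywise as $\mathcal J$ grows. At every stage, each index $i$ added so far therefore satisfies $(|W_{\mathcal J}|\psi_{\mathcal J})_i>\tau$.

As long as $|\mathcal J|\le K$, (4) gives
$$\big\||W_{\mathcal J}|\psi_{\mathcal J}\big\|_2\le\sum_{t=1}^Lq^{t/2}\le\Lambda,$$
and hence
$$|\mathcal J|\le k+\Lambda^2/\tau^2=(1+\Lambda^8)k<K.$$
The size starts below $K$ and increases by one at a time, so it never reaches $K$.

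**Paths that leave the active set.** Let $\mathcal J$ be the output, and fix $w=(a_0,\dots,a_r)\in\mathcal W$. Classify paths by their first vertex outside $\mathcal J$. Since $x$ is supported in $\mathcal J$, this gives
$$x^TW[w]x-x^TW_{\mathcal J}[w]x=\sum_{t=1}^{r-1}\langle y_{w,t},u_{w,t}\rangle, \tag{8}$$
where
$$u_{w,t}=P_{\mathcal J^c}P_{a_t}W\,W_{\mathcal J}[a_0,\dots,a_{t-1}]\,x,\qquad y_{w,t}=W[a_t,\dots,a_r]^Tx.$$
We have $|u_{w,t}|\le P_{\mathcal J^c}|W|\psi_{\mathcal J}$. The stopping rule therefore gives $\|u_{w,t}\|_\infty\le\tau$ for every choice of signs.

Fix $t$, and take new independent uniform signs $\epsilon_i$, $i\in V_{a_t}$. Multiply the weight of every edge between $i$ and $V_{a_{t-1}}$ by $\epsilon_i$. This preserves both the law of $W$ and the set $\mathcal J$.

By the girth condition, the vertices of $w$ are distinct. The modified block is therefore used only at step $t$. So $y_{w,t}$ is unchanged, while entry $i$ of $u_{w,t}$ is multiplied by $\epsilon_i$. Conditioning on the original $W$ and applying (F4), we obtain
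$$\Pr\Big(|\langle y_{w,t},u_{w,t}\rangle|>\sqrt{8k\log n}\;\tau\,\|y_{w,t}\|_2\Big)\le2n^{-4k}.$$

There are at most $L\Lambda$ pairs $(w,t)$. Under (A3), $\|y_{w,t}\|_2\le q^L\le\Lambda$. Outside an event of probability at most $2L\Lambda n^{-4k}$, property (A3) and (8) thus imply
$$|Q_{[n]}(x)-Q_{\mathcal J}(x)|\le L\Lambda^2\tau\sqrt{8k\log n}=\frac{L\sqrt{8\log n}}{\Lambda}\le\frac14.\qquad∎$$

## Appendix C. Proof of Theorem 8

Fix a graph satisfying (A1) and (A2). For each $k$-subset of $[n]$, choose a $(1/n)$-net of the unit sphere on those coordinates, with at most $(3n)^k$ points. The union $\mathcal N$ of these nets has at most $n^{3k}$ points.

By Lemma 4 and Proposition 7, with probability at least $3/4-2L\Lambda n^{-k}>0$, property (A3) holds and every $x\in\mathcal N$ satisfies
$$|Q_{[n]}(x)-Q_{\mathcal J(x)}(x)|\le\tfrac14,$$
where $\mathcal J(x)$ is the output of Algorithm 1. Fix such signs. Proposition 6 then gives
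$$x^TTx=1+Q_{[n]}(x)\ge\tfrac12\qquad\text{for all }x\in\mathcal N.$$

By (A3), $\|T\|\le1+\Lambda q^L\le2\Lambda^2$. Every unit vector with at most $k$ nonzero entries lies within $1/n$ of a point of $\mathcal N$. Its value under the quadratic form of $T$ is therefore at least $1/2-4\Lambda^2/n\ge0$. Hence $T$ is $k$-locally PSD.

Let $A$ be given by (3). By Lemmas 2 and 5, every decomposition $A=\sum_jx_jx_j^T$ satisfies
$$\sum_j\|x_j\|_1^2\ge(k-1)n.$$
Lemma 5 also supplies the diagonal, the spectrum and the row sparsity of $A$. Finally,
$$\|A\|_1\le n\Big(1+2qd\cdot\frac{128\rho}{q}\Big)=n(1+64\Lambda^2),$$
so $C_n\ge(k-1)/(1+64\Lambda^2)$. Since $\Lambda\le e^{C\sqrt{\log n}}$ and $k=\lfloor n/\Lambda^{30}\rfloor$, all the lower bounds follow. The upper bound on $C_n$ is Theorem 3(i). ∎
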